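# How many conditionals can a kernel disentangle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kern-Isberner's approach to the inverse representation problem reconstructs a hidden set of single-elementary conditionals from a group, its *kernel*, which can be read off any faithful representation. We ask how large the hidden set may be before the kernel ceases to determine it. We answer this for sets drawn uniformly among those of a given size, as the number $n$ of atoms grows. There is a sharp threshold at $2^{n-1}$ conditionals, of exponentially small relative width. Below it, with probability tending to one, the irredundant sets with the given kernel are exactly those obtained from the hidden set by one explicit kind of exchange of two conditionals. These exchanges affect an exponentially small fraction of the set. Above the threshold, with probability tending to one, the kernel is trivial.

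## 1 Introduction

An inductive representation method, such as maximum entropy (*ME*), turns a set of conditionals into a probability distribution. Kern-Isberner [7] proposed to run this process backwards (see also [3, 8]). The multiplicative relations among the probabilities form a group. If the representation is *faithful*, this group is the kernel of the conditional structure homomorphism of the hidden set, and one looks for conditionals having this kernel.

The attraction of this idea is that it treats many interacting rules together. But the interactions might also conspire, so that quite different rules produce the same kernel. This raises a question which, to our knowledge, has not been studied: *how many conditionals can be superposed before the kernel no longer tells which ones they were?*

In this paper, we answer it for a uniformly random set of $m$ single-elementary conditionals over $n$ atoms. The following statements hold with probability tending to one, for an absolute constant $\varepsilon>0$.

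- If $m\le(1-e^{-\varepsilon n})2^{n-1}$, we obtain a complete list of the irredundant sets with the same kernel. The only ambiguity is of the kind that exchanges $\{(b|Ac),(b|A\overline c)\}$ for $\{(c|Ab),(c|A\overline b)\}$ or $\{(b|Ac),(b|A)\}$. It resembles the reversal of covered edges in Bayesian networks [5].
- If $m\ge(1+e^{-\varepsilon n})2^{n-1}$, the kernel is trivial.

Each conditional imposes two linear conditions on $2^n$ exponents. So identification remains possible until these conditions have nearly used up the whole space, although exponentially many rules then apply to a typical world. We also show that the first exchanges appear at $m\asymp3^{n/2}$, and that the joining procedure of [7] cannot even start once $m\ge2n^2(3/2)^n$.

Mathematically, the question is which simple tensors lie in the span of random ones. Odlyzko [11] studied the analogue for random sign vectors. For random simple tensors with independent subgaussian factors of dimension $D$, linear independence almost up to the ambient dimension is proved in [13] for order $o(\sqrt{D/\log D})$. Low-degree Boolean tensor powers are treated in [1, 9]. Here the factors have dimension two and the order grows, and we have to determine the span rather than just its dimension. Modulo 2, our tensors are the columns of a generator matrix of a Berman code. The capacity theorem for those codes [10] concerns rates bounded away from 0 and 1, whereas our rate is $(2/3)^n$.

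Some of our tools are borrowed. The rank estimate uses the leave-one-out resolvent method of random matrix theory [2]. Supports of subspaces were introduced as generalized Hamming weights in [14] and applied to random ranks in [1]. That large supports force a sharp erasure threshold is an idea from coding theory [12].

Section 2 fixes the notation, and Section 3 turns conditionals into planes of a Euclidean space. Section 4 shows that distant members of a random set interact weakly. The threshold theorem is proved in Section 5. Section 6 gives examples and returns to the procedure of [7], and Section 7 lists open questions.

## 2 Basic notations and techniques

Let $v_1,\dots,v_n$ be the atoms, $\Omega$ the set of worlds, and $N=2^n$. A *term* is a consistent conjunction of literals. We write it as a word in $T=\{0,1,*\}^n$, where $*$ marks an absent atom, so that $\top=*\cdots*$. The Hamming distance on $T$ is denoted by $d$.

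Let $\mathcal C$ be the set of *single-elementary conditionals* $(v_i|A)$, where $A$ is a term not mentioning $v_i$. It has $M=n3^{n-1}$ elements. Negating a consequent does not affect the kernel, so positive consequents suffice. We call position $i$ the *head* of $(v_i|A)$. The distance $d(\varphi,\psi)$ of two conditionals is the distance of their antecedents.

We write the free abelian group on $\Omega$ additively, as $\mathbb Z^\Omega$, and put $z(A)=\sum_{\omega\models A}z(\omega)$. For $\mathcal R\subseteq\mathcal C$, the group called $\ker_0\sigma_{\mathcal R}$ in [7] is then

$$K(\mathcal R)=\{z\in\mathbb Z^\Omega : z(\top)=0,\ z(Ab)=z(A\overline b)=0\text{ for all }(b|A)\in\mathcal R\}.$$

A positive distribution $P$ is *faithful* to $\mathcal R$ if $K(\mathcal R)$ consists exactly of the $z\in\mathbb Z^\Omega$ with $z(\top)=0$ and $\prod_\omega P(\omega)^{z(\omega)}=1$. This is the working hypothesis of [7]. It excludes no set $\mathcal R$:

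**Proposition 1** *The members of any $\mathcal R\subseteq\mathcal C$ can be given probabilities whose ME-representation is positive and faithful to $\mathcal R$.*

*Proof.* Let $\mathcal R=\{(b_i|A_i)\}_i$ and
$$P_{\lambda,x}\propto\exp\sum_i\lambda_i(1_{A_ib_i}-x_i1_{A_i}).$$
At $\lambda=0$ this is uniform for every $x$. By the implicit function theorem, the equations $x_i=P_{\lambda,x}(b_i|A_i)$ therefore have an analytic solution $x(\lambda)$ on a ball around $0$. Put $P=P_{\lambda,x(\lambda)}$. Every model $Q$ of the conditionals $(b_i|A_i)[x_i(\lambda)]$ has entropy $H(Q)\le-\sum Q\log P=H(P)$, so $P$ is their ME-representation. If $z(\top)=0$, then
$$\sum_\omega z(\omega)\log P(\omega)=\sum_i\lambda_i\big(z(A_ib_i)-x_i(\lambda)z(A_i)\big).$$
On the $i$-th axis, $x_i=e^{\lambda_i}/(1+e^{\lambda_i})$. Hence this analytic function vanishes identically iff $z\in K(\mathcal R)$. There are countably many $z$, so almost every $\lambda$ in the ball will do. ■

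**Definition 2** A *solution* for $\mathcal R$ is a set $\mathcal S\subseteq\mathcal C$ with $K(\mathcal S)=K(\mathcal R)$. It is *irredundant* if no proper subset is a solution.

**Definition 3** Let $b,c$ be different atoms not occurring in the term $A$. A *twin pair* with *frame* $(A,\{b,c\})$ is a two-element subset of one of the sets
$$\{(b|Ac),(b|A\overline c),(b|A)\},\qquad\{(c|Ab),(c|A\overline b),(c|A)\}.$$

Thus every frame carries six twin pairs. Two conditionals form a twin pair iff they have the same head and distance one.

A *random $m$-set* is a uniformly chosen $m$-element subset of $\mathcal C$. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$. In all estimates, $n$ is sufficiently large.

Let $Y$ be the sum, over a random $m$-set, of fixed weights in $[0,w]$. Comparison with sampling with replacement [6, Theorem 4], together with $e^x\le1+2x$ on $[0,1]$, gives $\mathbb Ee^{Y/w}\le e^{2\mathbb EY/w}$. Hence
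$$\Pr[Y>2\mathbb EY+2nw]\le e^{-2n}.\tag{1}$$
We also use the Efron–Stein inequality [4, Section 3.1]: if $F$ is a function of independent variables and $F_i$ does not depend on the $i$-th of them, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.

## 3 Conditional structures as planes

Identify $\mathbb R^\Omega$ with $(\mathbb R^2)^{\otimes n}$. The indicator function of a term $u$ is
$$t_u=t_{u_1}\otimes\dots\otimes t_{u_n},\qquad t_0=(1,0),\quad t_1=(0,1),\quad t_*=(1,1).$$
A conditional $\varphi=(b|A)$ has three terms, $Ab$, $A\overline b$ and $A$. They form an axis-parallel line in $T$, and we write $u\in\varphi$ for them. Off the head they have the same letters, denoted by $\varphi_j$. Their indicators span a plane $E_\varphi$. Put
$$E_{\mathcal R}=\sum_{\varphi\in\mathcal R}E_\varphi,\qquad V_{\mathcal R}=\mathbb Rt_\top+E_{\mathcal R}.$$
The space $V_{\mathcal R}$ is spanned by integer vectors, and $K(\mathcal R)$ is its integer annihilator. Therefore
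$$K(\mathcal S)=K(\mathcal R)\quad\text{iff}\quad V_{\mathcal S}=V_{\mathcal R},\tag{2}$$
and $K(\mathcal R)$ is trivial iff $V_{\mathcal R}=\mathbb R^\Omega$.

**Lemma 4** *Let $\varphi\ne\psi$ be in $\mathcal C$, and let $E=E_\varphi+E_\psi$.*

*(i) $E_\varphi\neq E_\psi$.*

*(ii) If $E$ contains the plane of a third conditional, then $d(\varphi,\psi)\le3$.*

*(iii) If $\{\varphi,\psi\}$ is a twin pair, the minimal sets $\mathcal S$ with $E_{\mathcal S}=E$ are the six twin pairs of its frame. Otherwise $\{\varphi,\psi\}$ is the only such set.*

*Proof.* Call $j$ a *mismatch* of a term $u$ with $\varphi$ if $j$ is not the head of $\varphi$ and $u_j\ne\varphi_j$. Then some linear form on $\mathbb R^2$ kills $t_{\varphi_j}$ but not $t_{u_j}$. So some tensor product of linear forms kills $E_\varphi$ but not $t_u$. Thus $t_u\in E_\varphi$ iff $u\in\varphi$, which gives (i).

Call $u$ *extra* if $t_u\in E$ but $u$ belongs to neither $\varphi$ nor $\psi$. Let $j$ and $k$ be any mismatches of an extra term $u$ with $\varphi$ and $\psi$, respectively. Then $j=k$ and $\varphi_j\ne\psi_j$, since otherwise one product form kills both planes but not $t_u$. So $j$ is the only mismatch of $u$ with either conditional. It is also the only position outside the heads where $\varphi$ and $\psi$ differ, and $u_j$ is the third letter. Two lines share at most one term, so a third conditional with plane in $E$ contains an extra term. This proves (ii).

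For a twin pair, $\dim E=4$, and the terms with $t_u\in E$ form a $3\times3$ grid. Two of its six lines span $E$ iff they are parallel, and any three lines include two parallel ones. This gives the six twin pairs.

Finally, suppose that $\{\varphi,\psi\}$ is no twin pair and that a third conditional $\chi$ has $E_\chi\subseteq E$. By the above, the heads of $\varphi$ and $\psi$ differ, and this determines the extra term $u$ completely. So $\chi$ consists of $u$, a term of $\varphi$ and a term of $\psi$. It is therefore the line through $u$ in direction $j$, and in particular unique. The spaces $E_\chi+E_\varphi$ and $E_\chi+E_\psi$ have dimension 3, whereas $\dim E=4$ because $\varphi_j\ne\psi_j$. Every spanning set thus contains both $\varphi$ and $\psi$. ■

We now choose a geometry in which the three letters play the same role. Give $\mathbb R^2$ the inner product with $\|t_0\|=\|t_1\|=1$ and $\langle t_0,t_1\rangle=-\frac12$. Then $t_0,t_1,t_*$ are unit vectors on three lines at mutual angles of $60^\circ$. From now on, norms, adjoints and orthogonality refer to the induced inner product on $\mathbb R^\Omega$. In particular, $|\langle t_u,t_w\rangle|=2^{-d(u,w)}$.

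Let $\Pi_\varphi$ and $\Pi_{\mathcal R}$ be the orthogonal projections onto $E_\varphi$ and $E_{\mathcal R}$. Since $\sum_at_at_a^T=\frac32\mathrm{Id}$ on $\mathbb R^2$,
$$\Pi_\varphi=\tfrac23\sum_{u\in\varphi}t_ut_u^T,\qquad\text{and so}\qquad\operatorname{tr}(\Pi_\varphi\Pi_\psi)\le64\cdot4^{-d(\varphi,\psi)}.\tag{3}$$

**Lemma 5** *For uniform $\varphi\in\mathcal C$ and every $x\in\mathbb R^\Omega$, we have $\mathbb E\|\Pi_\varphi x\|^4\le4(3/8)^n\|x\|^4$.*

*Proof.* A uniform term of a uniform conditional is uniform in $T$. By (3) and convexity, it suffices to show $\mathbb E_u\langle x,t_u\rangle^4\le(3/8)^n\|x\|^4$.

For $n=1$, this is the identity $\frac13\sum_{k=0}^2\cos^4(\vartheta+k\pi/3)=\frac38$. In general, write $x=e_1\otimes x_1+e_2\otimes x_2$ with $e_1,e_2$ orthonormal, and let $u'$ be $u$ without its first letter. Averaging over that letter gives $\frac38(\langle x_1,t_{u'}\rangle^2+\langle x_2,t_{u'}\rangle^2)^2$. Now apply Minkowski's inequality and induction. ■

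**Lemma 6** *Let $U\subseteq\mathbb R^\Omega$ be a subspace of dimension $\theta N$, and let $\alpha=\log_2(3/2)<0.6$. Then $t_u\not\perp U$ for a fraction at least $\theta^\alpha$ of all terms $u$.*

*Proof.* We use induction on $n$. The cases $n=0$ and $\theta=0$ are clear. For a letter $a$, let $U_a=(t_a^T\otimes\mathrm{Id})U$ have dimension $\theta_aN/2$. By induction, the fraction in question is at least $\frac13\sum_a\theta_a^\alpha$.

For $a\ne a'$, the map $U\to U_a\oplus U_{a'}$ is injective, so $\theta_a+\theta_{a'}\ge2\theta$. Let $y\theta$ be the least $\theta_a$. If $y\ge1$, we are done. Otherwise
$$\sum_a\theta_a^\alpha\ge\theta^\alpha\big(y^\alpha+2(2-y)^\alpha\big)\ge3\theta^\alpha,$$
because the bracket is concave in $y$ and equals 3 at $y=0$ and at $y=1$. ■

**Lemma 7** *There is a constant $\Lambda$, independent of $n$, such that $\Pi_\Gamma\preceq\Lambda\sum_{\varphi\in\Gamma}\Pi_\varphi$ in the semidefinite order whenever $|\Gamma|\le3$.*

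*Proof.* By (3), it suffices to bound from below the positive eigenvalues of Gram matrices of at most nine vectors $t_u$. Suppose that the least positive eigenvalue tends to zero along a sequence $G_r$ of such matrices. Pass to a subsequence along which the size is fixed, and each pair of vectors has either a constant inner product or a distance tending to infinity.

Bounded distance is an equivalence relation. So $G_r$ converges to a block diagonal matrix $G$ whose blocks are principal submatrices of every $G_r$. A null vector of a block is a linear relation among the corresponding vectors, and hence a null vector of $G_r$. Thus $\operatorname{rank}G_r\le\operatorname{rank}G$. But the $\operatorname{rank}G$ largest eigenvalues of $G_r$ have positive limits, a contradiction. ■

## 4 Interactions in random sets of conditionals

Throughout, $\mathcal R^+$ denotes a random $N/2$-set. Its planes nearly fill the space:

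**Proposition 8** *W.h.p., $\dim E_{\mathcal R^+}\ge(1-e^{-n/25})N$.*

*Proof.* Put $\delta=(3/4)^{n/7}$ and $k=\lfloor(1-\delta)N/2\rfloor$. Draw $k$ conditionals independently and uniformly. Write their projections as $\Pi_i=U_iU_i^T$, with isometries $U_i:\mathbb R^2\to\mathbb R^\Omega$. Let
$$G=\Big(\delta^2\mathrm{Id}+\sum_i\Pi_i\Big)^{-1}.$$
Let $G_i$ be the same inverse with $\Pi_i$ omitted, and put $B_i=U_i^TG_iU_i$. The Woodbury identity reads
$$G_i-G=G_iU_i(\mathrm{Id}+B_i)^{-1}U_i^TG_i.\tag{4}$$
It gives $U_i^TGU_i=\mathrm{Id}-(\mathrm{Id}+B_i)^{-1}$, and hence
$$\operatorname{rank}\sum_i\Pi_i\ \ge\ \operatorname{tr}\Big(G\sum_i\Pi_i\Big)=2k-\sum_i\operatorname{tr}(\mathrm{Id}+B_i)^{-1}.\tag{5}$$
We show that $B_i$ is usually large.

The orthogonal maps of $\mathbb R^2$ permuting the three lines span all $2\times2$ matrices. Their tensor products permute the planes $E_\varphi$, and so they commute with $\mathbb EG_i$. Thus $\mathbb EG_i=\mu\,\mathrm{Id}$ for a scalar $\mu$. Since $G_i$ has the eigenvalue $\delta^{-2}$ at least $\delta N$ times, $\mu\ge1/\delta$.

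For fixed unit vectors $x,y$, equation (4) gives
$$|\langle x,(G_i-G)y\rangle|\le\|\Pi_iG_ix\|\,\|\Pi_iG_iy\|.$$
Here $\Pi_i$ is independent of $G_i$, and $\|G_i\|\le\delta^{-2}$. By Efron–Stein, Cauchy–Schwarz and Lemma 5,
$$\operatorname{Var}\langle x,Gy\rangle\le4k(3/8)^n\delta^{-8}\le2/\delta.$$
The same argument applies to $G_i$ in place of $G$. Conditioning on $U_i$, we get $\mathbb E\|B_i-\mu\,\mathrm{Id}\|_F^2\le8/\delta$ for the Frobenius norm. So $B_i\succeq\frac\mu2\mathrm{Id}$ except with probability at most $32\delta$. Consequently,
$$\mathbb E\operatorname{tr}(\mathrm{Id}+B_i)^{-1}\le4\delta+64\delta.$$

By (5), the span of the $k$ planes has expected codimension at most $\delta N+2+34\delta N\le36\delta N$. Enlarging the sample by uniformly chosen new conditionals produces a random $N/2$-set. Since $\frac17\ln\frac43>\frac1{25}$, Markov's inequality finishes the proof. ■

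This still leaves room for exponentially many linear relations. To locate them, we show that no small subset of $\mathcal R^+$ carries much interaction between distant members. Fix $\gamma>0$ so small that a Hamming ball of radius $3\gamma n$ in $T$ has at most $e^{n/100}$ elements.

**Proposition 9** *There is a constant $\beta>0$ such that w.h.p. the following hold.*

*(i) No ball of radius $3\gamma n$ contains the antecedents of three members of $\mathcal R^+$, and the ball around $\top$ contains none.*

*(ii) Every $Z\subseteq\mathcal C$ with $|Z|\le e^{-n/50}N$ and $|Z\setminus\mathcal R^+|\le2$ satisfies*
$$\sum_{\varphi,\psi\in Z,\ d(\varphi,\psi)>\gamma n}4^{-d(\varphi,\psi)}\le e^{-\beta n}|Z|.$$

*Proof.* A term is the antecedent of at most $n$ conditionals, each of which lies in $\mathcal R^+$ with probability $N/2M$. Put $p=nN/2M=\frac32(2/3)^n$. Then (i) fails with probability at most $3^n(pe^{n/100})^3+pe^{n/100}$. This tends to zero, since $3(2/3)^3=8/9<e^{-3/100}$.

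For (ii), we use the expansion
$$4^{-d(u,w)}=4^{-n}\sum_{I\subseteq\{1,\dots,n\}}3^{|I|}\,[u_I=w_I],\tag{6}$$
where the bracket is 1 if $u$ and $w$ agree on $I$, and 0 otherwise. We treat large and small sets $I$ separately.

*Large sets.* For $d(u,w)>\gamma n$, let $h(u,w)$ be the part of (6) with $|I|>0.6n$. For closer pairs, let $h(u,w)=0$. Then $h\le4^{-\gamma n}$. By Hoeffding's inequality there are at most $2^ne^{-n/50}$ large sets, so
$$\sum_wh(u,w)\le(3/2)^ne^{-n/50}.$$
Apply (1) for each of the $3^n$ terms $u$. W.h.p., the sum of $h(u,\cdot)$ over the antecedents of the members of $\mathcal R^+$ is always at most $3e^{-n/50}+2n4^{-\gamma n}$. The large sets therefore contribute at most
$$\big(3e^{-n/50}+(2n+2)4^{-\gamma n}\big)|Z|.\tag{7}$$

*Small sets.* Let $q(I)$ count the ordered pairs in $Z^2$ whose antecedents agree on $I$. Put $j=\lfloor5n/8\rfloor$. Since $3^5<2^8$, the number $N3^{-j}$ grows exponentially. There are at most $4^n$ ways of prescribing letters on $j$ positions. Each prescription is met, in expectation, by the antecedents of at most $\frac32N3^{-j}$ members of $\mathcal R^+$. By (1), w.h.p. each is met by at most $4N3^{-j}-2$ members. Then, for all admissible $Z$,
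$$3^jq(J)\le4N|Z|\qquad\text{whenever }|J|=j.\tag{8}$$

Identify the three letters with $\mathbb Z_3$. For $\xi\in\mathbb Z_3^n$, put $\widehat Z(\xi)=\sum_{(b|A)\in Z}\zeta^{\xi\cdot A}$, where $\zeta$ is a primitive third root of unity. Orthogonality of characters gives
$$3^{|I|}q(I)=\sum_{\operatorname{supp}\xi\subseteq I}|\widehat Z(\xi)|^2.\tag{9}$$
Let $\pi_i(r)$ be the probability that a uniform set of $i$ positions contains $r$ given positions. For $i\le0.6n$,
$$\pi_i(r)\le(i/j)^r\pi_j(r)\le0.97^r\pi_j(r).$$

Now average (9) over all $I$ of size $i\le0.6n$. The $\xi$ with at most $\gamma n$ nonzero entries contribute at most $e^{n/100}|Z|^2$. The other $\xi$ contribute at most $0.97^{\gamma n}$ times the average of (9) over sets of size $j$, which is bounded by (8). There are at most $2^n$ sets $I$, so the small sets in (6) contribute at most
$$\big(e^{-n/100}+4\cdot0.97^{\gamma n}\big)|Z|.$$
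Together with (7), this proves (ii). ■

## 5 Identifying conditional structures

We can now determine how many conditionals a kernel disentangles.

**Theorem 10** *There is a constant $\varepsilon>0$ with the following property. Let $\mathcal R$ be a random $m$-set of single-elementary conditionals over $n$ atoms, where $m=m(n)$.*

*(i) Let $m\le(1-e^{-\varepsilon n})2^{n-1}$, and let $s$ be the number of twin pairs in $\mathcal R$. Then w.h.p. these pairs are disjoint, and the irredundant solutions for $\mathcal R$ are exactly the $6^s$ sets obtained from $\mathcal R$ by replacing each twin pair by one of the six twin pairs of its frame.*

*(ii) Let $m\ge(1+e^{-\varepsilon n})2^{n-1}$. Then w.h.p. $K(\mathcal R)$ is trivial.*

The idea for (i) is that every linear relation between distant members of $\mathcal R^+$ involves very many of them. Deleting a tiny random part of $\mathcal R^+$ therefore destroys all such relations at once.

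*Proof.* Choose $\varepsilon>0$ with $5\varepsilon<\min(\beta,1/50)$. We begin with (i), and put $L=e^{5\varepsilon n}$ and $\rho=e^{-2\varepsilon n}$.

Draw $\mathcal R^+$, and delete each member independently with probability $\rho$. By Markov's inequality, w.h.p. at least $m$ members survive. Let $\mathcal R$ be a uniform $m$-subset of the survivors, or of $\mathcal R^+$ if there are too few. By symmetry, $\mathcal R$ is a random $m$-set. From now on, fix an $\mathcal R^+$ satisfying Propositions 8 and 9.

*Step 1: Clusters.* The *clusters* of a set of conditionals are its connected components when members at distance at most $\gamma n$ are joined. We will test each $\chi\in\mathcal C$ for membership in a solution. To account for $t_\top$, choose $\chi^\circ\ne\chi$ among $(v_1|\top)$ and $(v_2|\top)$, and put
$$X_\chi=\mathcal R^+\cup\{\chi,\chi^\circ\}.$$

The cluster of $\chi^\circ$ in $X_\chi$ has no member in $\mathcal R^+$, as some such member would have its antecedent within $2\gamma n$ of $\top$. Any other cluster has at most two members in $\mathcal R^+$. Otherwise three of them would lie in a connected set of at most four elements, contrary to Proposition 9(i). In particular, all clusters have at most three elements.

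Consider the space of relations between the clusters $\Gamma$ of $X_\chi$,
$$W_\chi=\Big\{(x_\Gamma)\in\bigoplus_\Gamma E_\Gamma:\ \sum_\Gamma x_\Gamma=0\Big\}.$$
By Proposition 8,
$$\dim W_\chi\le2|X_\chi|-\dim E_{\mathcal R^+}\le e^{-n/25}N+4.\tag{10}$$

*Step 2: Relations have large support.* The *support* of a subspace $W\subseteq W_\chi$ is the set $\mathcal Z$ of clusters on which some vector of $W$ is nonzero. We claim that
$$|\mathcal Z|\ge L\dim W.\tag{11}$$
Suppose not, and let $Z$ be the union of the clusters in $\mathcal Z$. By (10), $|Z|\le3L\dim W\le e^{-n/50}N$, so Proposition 9(ii) applies to $Z$.

Let $\Sigma$ be the summation map from the orthogonal external sum $\bigoplus_{\Gamma\in\mathcal Z}E_\Gamma$ to $\mathbb R^\Omega$. The symmetric operator $\Sigma^T\Sigma-\mathrm{Id}$ has zero diagonal blocks and acts as $-1$ on $W$. By Lemma 7, (3) and Proposition 9(ii),
$$\dim W\le\|\Sigma^T\Sigma-\mathrm{Id}\|_F^2=\sum_{\Gamma\ne\Gamma'\in\mathcal Z}\operatorname{tr}(\Pi_\Gamma\Pi_{\Gamma'})\le64\Lambda^2e^{-\beta n}|Z|\le192\Lambda^2Le^{-\beta n}\dim W.$$
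Since $W\neq0$ and $Le^{-\beta n}\to0$, this is a contradiction.

*Step 3: Deletion destroys all relations.* Call a cluster of $X_\chi$ *ordinary* if it contains neither $\chi$ nor $\chi^\circ$. For a set $\mathcal D$ of ordinary clusters, let $f(\mathcal D)$ be the dimension of the space of vectors in $W_\chi$ that vanish on all clusters of $\mathcal D$. The function $f$ is non-increasing. If $f(\mathcal D)\ge1$, then by (11) there are at least $Lf(\mathcal D)-2\ge Lf(\mathcal D)/2$ ordinary clusters whose addition to $\mathcal D$ lowers $f$.

Let $\mathcal D$ contain each ordinary cluster independently with probability $y$, and put $F(y)=\mathbb Ef(\mathcal D)$. Differentiating this polynomial gives
$$-F'(y)=\sum_{\Gamma\text{ ordinary}}\mathbb E\big[f(\mathcal D\setminus\{\Gamma\})-f(\mathcal D\cup\{\Gamma\})\big]\ge\tfrac L2F(y).$$
Hence $F(y)\le Ne^{-Ly/2}$.

In our experiment, the ordinary clusters are deleted completely, independently of each other, each with probability at least $\rho^2$. So the probability that a nonzero relation vanishes on all completely deleted ordinary clusters is at most
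$$F(\rho^2)\le N\exp(-e^{\varepsilon n}/2).$$
This is small enough for a union bound over the $M$ choices of $\chi$. Thus w.h.p.:

($\ast$) *For every $\chi\in\mathcal C$, the sum of the spaces $E_{\Gamma\cap(\mathcal R\cup\{\chi,\chi^\circ\})}$, taken over the clusters $\Gamma$ of $X_\chi$, is direct.*

*Step 4: The solutions.* Let $\Gamma_1,\dots,\Gamma_r$ be the nonempty intersections of $\mathcal R$ with the clusters of $\mathcal R^+$. Each has one or two members. Every twin pair of $\mathcal R$ is one of them, so the twin pairs are disjoint. For $\chi=(v_1|\top)$, the clusters of $X_\chi$ are $\{\chi,\chi^\circ\}$ and those of $\mathcal R^+$. So ($\ast$) gives
$$V_{\mathcal R}=\mathbb Rt_\top\oplus E_{\Gamma_1}\oplus\dots\oplus E_{\Gamma_r}.\tag{12}$$

We show next that every plane $E_\chi\subseteq V_{\mathcal R}$ lies in a single $E_{\Gamma_i}$. This is clear for $\chi\in\mathcal R$. Otherwise, let $\Gamma$ be the cluster of $\chi$ in $X_\chi$. Since $V_{\mathcal R}\subseteq E_{\mathcal R\cup\{\chi^\circ\}}$, property ($\ast$) yields
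$$E_\chi\subseteq E_{\Gamma\cap(\mathcal R\cup\{\chi^\circ\})}.$$
The set $\Gamma\cap(\mathcal R\cup\{\chi^\circ\})$ does not contain $\chi$, so by Lemma 4(i) it has at least two elements. By Step 1, it consists of two members of $\mathcal R$. By Lemma 4(ii), their distance is at most $3\le\gamma n$, so they form some $\Gamma_i$.

By (2) and (12), the solutions are therefore exactly the disjoint unions $\mathcal S_1\cup\dots\cup\mathcal S_r$ with $E_{\mathcal S_i}=E_{\Gamma_i}$. Such a union is irredundant iff each $\mathcal S_i$ is minimal. Parts (i) and (iii) of Lemma 4 now give assertion (i).

For (ii), start from an $\mathcal R^+$ satisfying Proposition 8 and add independent uniform conditionals. Suppose the current span has codimension $j\ge1$. By Lemma 6, applied to its orthogonal complement, the next conditional enlarges the span with probability at least $(j/N)^{0.6}$. The expected number of draws needed to reach $\mathbb R^\Omega$ is thus at most
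$$\sum_{1\le j\le e^{-n/25}N}(N/j)^{0.6}\le2.5\,e^{-0.016n}N.$$
As $\varepsilon<0.004$, w.h.p. $m-N/2$ draws suffice. Filling up the resulting set uniformly to size $m$ gives a random $m$-set, and its kernel is trivial. ■

**Corollary 11** *Let $\mathcal R$ be a random $m$-set with $m\le(1-e^{-\varepsilon n})2^{n-1}$.*

*(i) W.h.p., every irredundant solution has $m$ elements and contains all but at most $n(2/3)^nm$ members of $\mathcal R$.*

*(ii) If $m/3^{n/2}\to\tau\in[0,\infty]$, then the probability that $\mathcal R$ is the only irredundant solution tends to $e^{-3\tau^2}$.*

*Proof.* The twin pairs are the edges of a $2(n-1)$-regular graph on $\mathcal C$. Hence
$$\mathbb Es=(n-1)\frac{m(m-1)}{M-1}\le\frac{3m^2}{3^n}\le\tfrac32(2/3)^nm.$$
Theorem 10 and Markov's inequality give (i), and also (ii) for $\tau=0$.

Let $0<\tau<\infty$. In the $k$-th factorial moment of $s$, the tuples of disjoint edges contribute $(3\tau^2)^k+o(1)$. Among the other tuples, a connected component with $l$ vertices contributes a factor $O(Mn^{l-1}(m/M)^l)$. This is bounded for $l=2$ and tends to zero for $l\ge3$. So $s$ is asymptotically Poisson with mean $3\tau^2$. The case $\tau=\infty$ follows because $\Pr[s=0]$ is non-increasing in $m$. ■

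Below the threshold, then, the choice of algorithm hardly matters, as long as it reaches the right kernel and discards redundant rules. For instance, given a basis of $K(\mathcal R)$, list all $\chi$ with $K(\mathcal R)\subseteq K(\{\chi\})$, and delete conditionals from this list as long as the span $V$ stays the same. This takes polynomially many arithmetic operations in $N$, and Corollary 11 applies to its output.

## 6 Examples and the joining procedure

**Example 12** In the example of [7, Section 6], about students ($a$), young people ($b$) and singles ($c$), the computed set is
$$\mathcal R=\{(a|\top),(c|\top),(b|a),(b|c)\}.$$
Viewing atoms as 0-1 variables, $V_{\mathcal R}$ is spanned by $1,a,c,ab,bc$. The terms in this space are $\top,a,\overline a,c,\overline c,ab,a\overline b,bc,\overline bc$. The only lines they form are the four members of $\mathcal R$. Both $(b|a)$ and $(b|c)$ are needed, and together with $t_\top$ they span $V_{\mathcal R}$. So $\{(b|a),(b|c)\}$ is the unique irredundant solution. ■

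**Example 13** The conclusion of Theorem 10(i) does not hold for all sets. For $3\le k\le n$, consider the cycle
$$\{(v_2|v_1),(v_3|v_2),\dots,(v_1|v_k)\}$$
and the cycle with all rules reversed. Both have the space spanned by $1$, the $v_i$ and the $v_iv_{i+1}$, with indices modulo $k$. Its dimension is $2k+1$, so both sets are irredundant. They have the same kernel, although they are disjoint and contain no twin pair. ■

Finally, we compare the information in the kernel with what the joining procedure of [7, Section 5] extracts. For an atom $v$ and a complete conjunction $C$ over the other atoms, let $g(v,C)$ be the formal product of those $(v|A)\in\mathcal R$ with $C\models A$. The first step of the procedure needs a valid equation
$$g(v,C_0)=g(v,C_1)\cdots g(v,C_k),\qquad k\ge0,\quad C_0\notin\{C_1,\dots,C_k\}.\tag{13}$$

**Proposition 14** *If $m\ge2n^2(3/2)^n$, then w.h.p. a random $m$-set satisfies no equation (13).*

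*Proof.* For $C\ne C'$, at least $2^{n-2}$ conditionals $(v|A)$ have $C\models A$ and $C'\not\models A$. A random $m$-set misses all of them with probability at most $\exp(-m2^{n-2}/M)\le e^{-3n/2}$. There are fewer than $n4^n$ triples $(v,C,C')$, so w.h.p. this happens for none of them. Then $g(v,C_0)\ne1$, and $g(v,C_1)$ always has a factor missing from $g(v,C_0)$. ■

So for almost all sets of a given size between $2n^2(3/2)^n$ and $(1-e^{-\varepsilon n})2^{n-1}$, the joining procedure has no first step, and yet the kernel determines the set up to twin pairs. Recovery in this range has to use more general equations, such as those left open in [7, Section 7].

## 7 Outlook

Our results are asymptotic, and no attempt was made to optimize $\varepsilon$. The true width of the transition at $2^{n-1}$ remains open.

In the uniform model, a typical antecedent has about $2n/3$ literals. For shorter rules the three letters are no longer symmetric, and Propositions 8 and 9 would need new proofs. Configurations like the cycles of Example 13 may then become common.

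We have also assumed that the kernel is known exactly, and we have used nothing else about the distribution. It would be interesting to know how much of Theorem 10 survives when the numerical relationships have to be estimated from a finite sample.
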